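\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{A short proof of Mantile's theorem on a time dependent delta potential
in a 1D box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum particle in a 1D box is subject to a delta potential, placed at the
centre, whose strength is an $H^{1}$ function of time. We give a short proof of
Mantile's theorem on the existence of strict solutions, their differentiable
dependence on the strength, and local exact controllability among even $H^{2}$
states near an even eigenstate. One Neumann series gives the solution on the
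whole time interval, and the control is an explicit quotient. The
controllability statement requires complex controls, and we obtain it for every
$T>2\pi$. As a separate complement, we show that for $T>\pi$ small real controls
reach all normalized even states that are $H^{2}$-close to the freely evolved
eigenstate and vanish at the walls.
\end{abstract}

\section{Introduction}

A particle moves in $I=[-\pi,\pi]$ between Dirichlet walls and meets, at the
origin, a delta potential of strength $\alpha(t)$. Its state obeys
\begin{equation}
i\dot{\psi}=H_{\alpha(t)}\psi,\qquad\psi|_{t=0}=\psi_{0},\qquad
H_{a}=-\frac{d^{2}}{dx^{2}}+a\,\delta. \label{cauchy}
\end{equation}
The main theorem of Mantile \cite[Theorem 3]{Ma} makes three assertions about
this problem. It has strict solutions when $\alpha\in H^{1}(0,T)$; the final
state is a $C^{1}$ function of $\alpha$; and, for $T\geq8\pi$, the final states
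issued from an even eigenfunction fill a neighbourhood of it in the even part of
$H^{2}\cap H_{0}^{1}(I)$. Our purpose is to prove these assertions by a shorter
and more elementary argument.

The domain of $H_{\alpha(t)}$ moves with $t$, and the general theory of
Kisy\'{n}ski \cite{Ki} asks for two derivatives of $\alpha$. Point interactions
can be treated under weaker assumptions through a scalar Volterra equation for
the so-called charge. On the line this is an Abel equation, studied in
\cite{AdTe} and \cite{HMN}. In the box its kernel is a series of exponentials
that does not converge pointwise. In \cite{Ma} the Volterra operator is bounded
by means of a double Fourier expansion, and the equation is solved by induction
over short time intervals. Lipschitz, G\^{a}teaux and Fr\'{e}chet regularity in
$\alpha$ are then established in turn.

For controllability, \cite{Ma} follows the scheme used by Beauchard and Laurent
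\cite{BeLa} for regular potentials: linearization, a moment problem, and a local
surjectivity theorem. This scheme has since been extended to discontinuous
potentials \cite{BoDu} and, on the torus, to potentials with Fourier
coefficients of size $|k|^{-s}$, $s>0$ \cite{BDR}. Neither class contains
$\delta$. For the delta potential itself, approximate controllability of even
states is proved in \cite{BLP}. We know of no proof of Mantile's theorem other
than the original one.

Our proof rests on two observations. The first is that the Volterra operator is
arbitrarily small, on the whole of $[0,T]$, in a norm with weight
$e^{-\sigma t}$. The charge is therefore given by one Neumann series, and its
smoothness in $\alpha$ is that of operator inversion. The second is that the
state is an affine function of the charge. One can write down a charge leading
to the target, and recover $\alpha$ by a division. The time stepping, the
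computation of derivatives and the surjectivity theorem are no longer needed.

The ingredients have precedents. Weighted norms are classical for Volterra
equations, and closing a feedback loop by bounding a transfer function on a
vertical line is standard in systems theory (see \cite{We}, and \cite{Sc} for
nonautonomous feedbacks). Dividing an additive control by a nonvanishing state
is a known device in multiplicative control (see e.g.\ \cite{Kh} for that
subject), and \cite{Ma} uses it for the linearized problem. We also keep from
\cite{Ma} the subtraction of the initial charge, the use of Bessel's inequality,
and the integration by parts behind Lemma \ref{free}. All that we need of these
ideas is proved below.

One point in the statement has to be made explicit. A real $\alpha$ conserves
the $L^{2}$ norm, so real controls never reach an open set of states. The
controllability assertion of \cite{Ma} can thus hold only with complex controls,
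which are the ones its proof constructs. We prove it in this sense, and the other
assertions for both real and complex $\alpha$. The proof occupies Sections
\ref{sec-dyn}, \ref{sec-reg} and \ref{sec-control}. Section \ref{sec-real} is
not part of it; it gives a substitute, on the unit sphere, for real controls.

\section{The model}

Let $A=-d^{2}/dx^{2}$ with domain $X=H^{2}\cap H_{0}^{1}(I)$, and let $D$ be the
set of odd positive integers. The eigenvalues of $A$ are $\lambda_{k}=k^{2}/4$,
$k\geq1$. The normalized eigenfunctions are $\psi_{k}=\pi^{-1/2}\cos(kx/2)$ for
$k\in D$ and $\psi_{k}=\pi^{-1/2}\sin(kx/2)$ otherwise. The closed span
$\mathcal{W}$ of $\{\psi_{k}\}_{k\in D}$ in $X$ consists of the even functions
of $X$. The eigenfunction expansion of a function of
$H_{0}^{1}(I)=D(A^{1/2})$ converges in $H_{0}^{1}(I)$, so it can be evaluated
term by term at $x=0$.

The function $g(x)=(\pi-|x|)/2$ satisfies $-g''=\delta$, whence
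$(\psi_{k},g)=\psi_{k}(0)/\lambda_{k}$. The space $Y=X\oplus\mathbb{C}g$, with
the direct sum norm, embeds continuously in $H_{0}^{1}(I)$. The \emph{charge} of
$\psi=\phi+qg\in Y$ is the number $q=\psi'(0^{-})-\psi'(0^{+})$. For
$a\in\mathbb{C}$ the Hamiltonian is
\[
D(H_{a})=\{\psi=\phi+qg\in Y:\ q=-a\psi(0)\},\qquad H_{a}\psi=A\phi .
\]
For real $a$, the number $(\psi,H_{a}\psi)=\|\psi'\|^{2}+a|\psi(0)|^{2}$ is
real, which gives the conservation law mentioned above. Fix $\lambda$ with
$-\lambda\notin\sigma(A)$ and let
$\mathcal{G}^{\lambda}=(A+\lambda)^{-1}\delta=g-\lambda(A+\lambda)^{-1}g$. The
\emph{regular part} of $\psi$ is $\psi-q\mathcal{G}^{\lambda}$. Since
$g-\mathcal{G}^{\lambda}\in X$, taking the regular part is a bounded linear map
$Y\rightarrow X$.

A \emph{strict solution} of (\ref{cauchy}) is a function
$\psi\in C([0,T];H_{0}^{1}(I))\cap C^{1}([0,T];L^{2}(I))$ that satisfies
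$\psi(t)\in D(H_{\alpha(t)})$ and (\ref{cauchy}) for every $t$. To write the
mild form of the problem, set $e_{k}(t)=\pi^{-1/2}e^{-i\lambda_{k}t}$,
$(e_{k}\ast q)(t)=\int_{0}^{t}e_{k}(t-s)q(s)\,ds$, and
\[
B\phi=\sum_{k\in D}(\psi_{k},\phi)\,e_{k},\qquad
Fq=i\sum_{k\in D}(e_{k}\ast q)\,\psi_{k},\qquad
Kq=\frac{i}{\sqrt{\pi}}\sum_{k\in D}e_{k}\ast q .
\]
Convergence is proved in Section \ref{sec-charge}. The functions $B\phi$ and
$Kq$ are the values at $x=0$ of $e^{-itA}\phi$ and $Fq(t)$, whenever these lie
in $H_{0}^{1}(I)$. The mild form is the system
\begin{align}
\psi(t) &  =e^{-itA}\psi_{0}+Fq(t),\label{mild}\\
q &  =-\alpha\,(B\psi_{0}+Kq),\qquad q\in L^{2}(0,T). \label{charge}
\end{align}
We write $\Gamma(\alpha)=\psi(T)$ for the final state.

The hypothesis $\psi_{0}\in D(H_{\alpha(0)})$ ties $\psi_{0}$ to $\alpha(0)$.
There are two ways to maintain it while $\alpha$ varies, and we treat both.
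\begin{itemize}
\item[(a)] The state $\psi_{0}$ is fixed, and $\alpha$ ranges over the closed
affine subspace of $H^{1}(0,T)$ on which the hypothesis holds.

\item[(b)] The regular part $\phi_{0}^{\lambda}$ is fixed, as in the proofs of
\cite{Ma}. Then
\[
\psi_{0}=\phi_{0}^{\lambda}-\frac{\alpha(0)\phi_{0}^{\lambda}(0)}
{1+\alpha(0)\mathcal{G}^{\lambda}(0)}\,\mathcal{G}^{\lambda},
\]
and $\alpha$ ranges over the open set where the denominator is not zero. For
$\lambda\notin\mathbb{R}$ this set contains every real $\alpha$, because
$\mathcal{G}^{\lambda}(0)=\pi^{-1}\sum_{k\in D}(\lambda_{k}+\lambda)^{-1}$ is
not real.
\end{itemize}
Remark \ref{incompatible} deals with a fixed $\psi_{0}$ and an unconstrained
$\alpha$.

\begin{theorem}
\label{main}Let $T>0$, let $\alpha\in H^{1}(0,T)$ be real or complex valued, and
let $\psi_{0}\in D(H_{\alpha(0)})$.\medskip\newline
$1)$ The system (\ref{mild})--(\ref{charge}) has exactly one solution. It is a
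strict solution of (\ref{cauchy}), and there is no other.\medskip\newline
$2)$ In both cases (a) and (b), $\Gamma$ is Fr\'{e}chet $C^{\infty}$ with values
in $H_{0}^{1}(I)$, and its regular part is $C^{\infty}$ with values in $X$. If
$\alpha\in H_{0}^{1}(0,T)$, so that $\psi_{0}\in X$, then $\Gamma(\alpha)$
equals its regular part, and $\Gamma\in C^{\infty}(H_{0}^{1}(0,T),X)$.
\medskip\newline
$3)$ For $\psi_{0}\in\mathcal{W}$ one has
$\Gamma\in C^{\infty}(H_{0}^{1}(0,T),\mathcal{W})$. For $\psi_{0}=\psi_{m}$ with
$m\in D$, and $T>2\pi$, the point $(0,\psi_{m})$ has an open neighbourhood
$V\times P$ in $H_{0}^{1}(0,T;\mathbb{C})\times\mathcal{W}$ with $\Gamma(V)=P$.
\end{theorem}

This is \cite[Theorem 3]{Ma}, with $C^{\infty}$ in place of $C^{1}$ and $T>2\pi$
in place of $T\geq8\pi$.

\emph{Notation:} Scalar products are antilinear in the first variable,
$\|\cdot\|$ is the norm of $L^{2}(I)$, and a dot is a time derivative. We set
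$\mathcal{H}=\{w\in H^{1}(0,T):w(0)=0\}$.

\section{\label{sec-dyn}Construction of the dynamics}

\subsection{\label{sec-charge}The equation for the charge}

Odd squares are congruent modulo $8$, so $\lambda_{k}-\lambda_{j}\in2\mathbb{Z}$
for $j,k\in D$. Hence $\bar{e}_{j}e_{k}$ has period $\pi$, and
$\{e_{k}\}_{k\in D}$ is orthonormal on every interval of length $\pi$.

\begin{lemma}
\label{free}The operator $B$ is bounded from $L^{2}(I)$ to $L^{2}(0,T)$ and from
$X$ to $H^{1}(0,T)$. The operator $F$ is bounded from $L^{2}(0,T)$ to
$C([0,T];L^{2}(I))$, and
\begin{equation}
Fq(t)=ie^{-itA}B^{\ast}(1_{(0,t)}q). \label{adjoint}
\end{equation}
For $w\in\mathcal{H}$,
\begin{equation}
Fw(t)=\int_{0}^{t}F\dot{w}(s)\,ds=iA^{-1}F\dot{w}(t)+w(t)g. \label{parts}
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $B$ follow by covering $(0,T)$ with intervals of length $\pi$ and
noting that $\frac{d}{dt}B\phi=-iBA\phi$. Since
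$B^{\ast}q=\sum_{k\in D}(e_{k},q)\psi_{k}$, we have (\ref{adjoint}), which gives
the assertion on $F$. For $w\in\mathcal{H}$,
\begin{equation}
\frac{d}{dt}(e_{k}\ast w)=e_{k}\ast\dot{w}
=\pi^{-1/2}w-i\lambda_{k}\,e_{k}\ast w, \label{mode}
\end{equation}
and this is (\ref{parts}), coefficient by coefficient.
\end{proof}

The next lemma contains the main estimate.

\begin{lemma}
\label{inverse}On each of the spaces $L^{2}(0,T)$ and $\mathcal{H}$, the series
defining $K$ converges strongly to a bounded operator, and $1+\alpha K$ has a
bounded inverse for every $\alpha\in H^{1}(0,T)$.
\end{lemma}

\begin{proof}
For $\sigma>0$ we use the equivalent norms
$\|q\|_{\sigma}=\|e^{-\sigma t}q\|_{L^{2}(0,T)}$ on $L^{2}(0,T)$ and
$\|\dot{w}\|_{\sigma}$ on $\mathcal{H}$. Extend $q$ by zero for $t>T$.
Convolution with $e_{k}$ multiplies its Laplace transform, at $z=\sigma+i\tau$,
by $\pi^{-1/2}(z+i\lambda_{k})^{-1}$. With $\rho=\sqrt{\max(-\tau,0)}$ we have
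$|\tau+\lambda_{k}|\geq(k/2-\rho)^{2}$. For each integer $n\geq0$, at most two
$k\in D$ satisfy $n\leq|k/2-\rho|<n+1$. Therefore, for every $\tau$,
\[
\frac{1}{\pi}\sum_{k\in D}\frac{1}{|z+i\lambda_{k}|}\leq\kappa_{\sigma}
:=\frac{2}{\pi}\sum_{n\geq0}\frac{1}{\sqrt{\sigma^{2}+n^{4}}},\qquad
\text{and}\quad\kappa_{\sigma}\rightarrow0\ \text{ as }\sigma\rightarrow\infty.
\]
By Plancherel's theorem and dominated convergence, the series $Kq$ converges in
$L^{2}(0,T)$ and $\|Kq\|_{\sigma}\leq\kappa_{\sigma}\|q\|_{\sigma}$. On
$\mathcal{H}$ each term commutes with $d/dt$, by (\ref{mode}). So the series
converges there too, with the same bound $\kappa_{\sigma}$.

For $w\in\mathcal{H}$ we have
$e^{-\sigma t}|w(t)|\leq\int_{0}^{t}e^{-\sigma s}|\dot{w}|\,ds\leq
\sqrt{T}\,\|\dot{w}\|_{\sigma}$. Multiplication by $\alpha$ thus has norm at
most $\|\alpha\|_{L^{\infty}}+\sqrt{T}\,\|\dot{\alpha}\|_{L^{2}}$ on both
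spaces, whatever $\sigma$ is. For large $\sigma$ the norm of $\alpha K$ is less
than $1$, and the Neumann series inverts $1+\alpha K$.
\end{proof}

\subsection{Strict solutions}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
By Lemmas \ref{free} and \ref{inverse}, the system
(\ref{mild})--(\ref{charge}) has exactly one solution. Suppose that $\psi$ is a
strict solution. Its charge $q(t)=-\alpha(t)\psi(t)|_{x=0}$ is continuous, and
\[
i\frac{d}{dt}(\psi_{k},\psi)=(\psi_{k},A(\psi-qg))
=\lambda_{k}(\psi_{k},\psi)-\psi_{k}(0)\,q .
\]
Integration gives (\ref{mild}), and evaluation at $x=0$ then gives
(\ref{charge}). It remains to exhibit a strict solution.

Write $\psi_{0}=\phi_{0}+q_{0}g$ and put
$h=B\phi_{0}+q_{0}g(0)\in H^{1}(0,T)$, so that $h(0)=\psi_{0}(0)$. Define
\begin{align}
w &  =(1+\alpha K)^{-1}\bigl(\alpha(0)h(0)-\alpha h\bigr)\in\mathcal{H},
\label{w}\\
\psi(t) &  =e^{-itA}\phi_{0}+q_{0}g+Fw(t)
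=\underbrace{e^{-itA}\phi_{0}+iA^{-1}F\dot{w}(t)}_{\phi(t)}
+\bigl(q_{0}+w(t)\bigr)g. \label{psi}
\end{align}
By Lemma \ref{free} the two expressions agree, and $\psi$ starts at $\psi_{0}$.
The second shows that $\psi\in C([0,T];Y)$, with charge $q_{0}+w$. The first
shows that $\psi\in C^{1}([0,T];L^{2}(I))$, with
$i\dot{\psi}=Ae^{-itA}\phi_{0}+iF\dot{w}=A\phi$. Finally, the hypothesis on
$\psi_{0}$ reads $q_{0}=-\alpha(0)h(0)$, so (\ref{w}) becomes
\[
q_{0}+w=-\alpha\,(h+Kw)=-\alpha\,\psi|_{x=0}.
\]
Thus $\psi(t)\in D(H_{\alpha(t)})$ and $i\dot{\psi}=H_{\alpha(t)}\psi$ for every
$t$.
\end{proof}

\section{Stability and control}

\subsection{\label{sec-reg}Smoothness of $\Gamma$}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
Formulas (\ref{w}) and (\ref{psi}) make sense for all $\alpha\in H^{1}(0,T)$ and
$\psi_{0}\in Y$. They define a bounded operator
$S(\alpha):\psi_{0}\mapsto\psi(T)$ on $Y$. It is built from bounded linear and
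bilinear maps and from inversion in $\mathcal{L}(\mathcal{H})$, so
$S:H^{1}(0,T)\rightarrow\mathcal{L}(Y)$ is $C^{\infty}$. In cases (a) and (b),
$\psi_{0}\in Y$ is a $C^{\infty}$ function of $\alpha$, and hence so is
$\Gamma(\alpha)=S(\alpha)\psi_{0}\in Y$. Now compose with the inclusion
$Y\rightarrow H_{0}^{1}(I)$, or with the regular part $Y\rightarrow X$. If
$\alpha\in H_{0}^{1}(0,T)$, the initial and final charges vanish, which gives
the last assertion.
\end{proof}

\begin{remark}
\label{incompatible}\upshape The assertion with values in $H_{0}^{1}(I)$ also
holds on all of $H^{1}(0,T)$, for any fixed $\psi_{0}\in H_{0}^{1}(I)$ and with
no compatibility condition. Indeed, (\ref{mild})--(\ref{charge}) give
$\psi(T)=M(\alpha)\psi_{0}$, where
\[
M(\alpha)=e^{-iTA}\bigl(1-iB^{\ast}(1+\alpha K)^{-1}\alpha B\bigr)
\]
is $C^{\infty}$ in $\mathcal{L}(L^{2}(I))$ and agrees with $S(\alpha)$ on
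$D(H_{\alpha(0)})$. Multiplication $J_{a}$ by $e^{a|x|/2}$ is an automorphism of
$L^{2}(I)$, $H_{0}^{1}(I)$ and $Y$, smooth in $a$, and it maps $X$ onto
$D(H_{a})$. Hence $J_{-\alpha(T)}M(\alpha)J_{\alpha(0)}$ is $C^{\infty}$ in both
$\mathcal{L}(L^{2}(I))$ and $\mathcal{L}(X)$. By interpolation
\cite[Chapter 1, Theorem 5.1]{LiMa}, the norm of an operator on $D(A^{1/2})$ is
at most a constant times the larger of its norms on $L^{2}(I)$ and $D(A)$. So
this product, and therefore $M$, is $C^{\infty}$ in
$\mathcal{L}(H_{0}^{1}(I))$.
\end{remark}

\subsection{\label{sec-control}An explicit control}

Let $\psi_{0}=\psi_{m}$ with $m\in D$, and let $T>\pi$. Take a real
$\eta\in C_{c}^{\infty}(0,T-\pi)$ of integral $1$, and set
$\chi(t)=\int_{t-\pi}^{t}\eta$. Then $\chi\in C_{c}^{\infty}(0,T)$ and, by
Fubini's theorem,
\begin{equation}
\int_{0}^{T}\chi\,p\,dt=\int_{0}^{\pi}p\,dt\qquad
\text{for every continuous }p\text{ of period }\pi. \label{window}
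\end{equation}
The choice $p=\bar{e}_{j}e_{k}$ shows that $B^{\ast}\chi B$ is the identity on
even functions. For a target $\xi\in\mathcal{W}$ we define
\begin{equation}
q_{\xi}=-i\chi B\bigl(e^{iTA}\xi-\psi_{m}\bigr)\in H_{0}^{1}(0,T),\qquad
\alpha_{\xi}=-\frac{q_{\xi}}{e_{m}+Kq_{\xi}}. \label{control}
\end{equation}
Let $\Omega_{T}$ be the set of those $\xi$ for which the denominator has no zero
in $[0,T]$.

\begin{proposition}
\label{explicit}Let $T>\pi$ and $\psi_{0}=\psi_{m}$, $m\in D$. For
$\xi\in\Omega_{T}$ we have $\alpha_{\xi}\in H_{0}^{1}(0,T;\mathbb{C})$ and
$\Gamma(\alpha_{\xi})=\xi$. The set $\Omega_{T}$ is open in $\mathcal{W}$. It
contains $\Gamma(0)=e^{-i\lambda_{m}T}\psi_{m}$, and it contains
$\zeta\psi_{m}$ for almost every $\zeta\in\mathbb{C}$.
\end{proposition}

\begin{proof}
The denominator depends continuously on $\xi$ in $H^{1}(0,T)$, hence in the
uniform norm. So $\Omega_{T}$ is open, and $\alpha_{\xi}\in H_{0}^{1}(0,T)$ on
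it. Since $B\psi_{m}=e_{m}$, the definition of $\alpha_{\xi}$ says that
$q_{\xi}$ solves (\ref{charge}). By (\ref{mild}) and (\ref{adjoint}),
\[
\Gamma(\alpha_{\xi})=e^{-iTA}\bigl(\psi_{m}+B^{\ast}\chi B(e^{iTA}\xi-\psi_{m})
\bigr)=\xi .
\]
For $\xi=\zeta\psi_{m}$ the denominator is $e_{m}(1+zf)$, where
$z=\zeta e^{i\lambda_{m}T}-1$ and $f=-iK(\chi e_{m})/e_{m}\in H^{1}(0,T)$. It
has a zero only if $z\neq0$ and $-1/z\in f([0,T])$. This curve has finite
length, and therefore zero area.
\end{proof}

This is already local controllability around the free trajectory, with
$\alpha_{\xi}\rightarrow0$ as $\xi\rightarrow\Gamma(0)$. The argument of
\cite{Ma} also yields a neighbourhood of $\Gamma(0)$. To reach a neighbourhood
of $\psi_{m}$ itself, whatever the phase $e^{-i\lambda_{m}T}$, we apply the
proposition twice.\medskip

\begin{proof}[Proof of Theorem \ref{main}, part 3]
By (\ref{mild}), an even state stays even, so the first assertion follows from
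part 2. Let $T>2\pi$. Since $\zeta\mapsto1/\zeta$ preserves null sets, there is
$\zeta\neq0$ such that $\zeta\psi_{m}$ and $\zeta^{-1}\psi_{m}$ both lie in
$\Omega_{T/2}$. A first control leads from $\psi_{m}$ to $\zeta\psi_{m}$ in time
$T/2$. By linearity in the state, a second one leads from there to any point of
$\zeta\Omega_{T/2}$, an open set containing $\psi_{m}$. The two controls vanish
at their endpoints, so they join into an element of $H_{0}^{1}(0,T)$, and the
two strict solutions join into a strict solution. It suffices to take
$P=\Omega_{T}\cup\zeta\Omega_{T/2}$ and $V=\Gamma^{-1}(P)$.
\end{proof}

The proof of Theorem \ref{main} is complete.

\subsection{\label{sec-real}A complement on real controls}

Real controls keep the state on the sphere
$\mathcal{S}=\{\xi\in\mathcal{W}:\|\xi\|=1\}$, and the following statement is
not contained in \cite{Ma}. Even on $\mathcal{S}$, the linearized map misses
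some directions when there is a resonance such as
$\lambda_{1}+\lambda_{7}=2\lambda_{5}$. We recover them at second order, by the
power series method of Coron and Cr\'{e}peau \cite{CoCr}, with time translations
as in \cite{CeCr} and \cite{BeMo}.

\begin{proposition}
Let $T>\pi$ and $\psi_{0}=\psi_{m}$, $m\in D$. Then $\Gamma$ maps every
neighbourhood of $0$ in $H_{0}^{1}(0,T;\mathbb{R})$ onto a neighbourhood of
$e^{-i\lambda_{m}T}\psi_{m}$ in $\mathcal{S}$. (For $T\in8\pi\mathbb{N}$ this
point is $\psi_{m}$.)
\end{proposition}

\begin{proof}
Write $\xi_{k}=(\psi_{k},\xi)$, $\omega_{k}=\lambda_{k}-\lambda_{m}$, and
$c(t)=e^{itA}\psi(t)-\psi_{m}=iB^{\ast}(1_{(0,t)}q)$; the indices $j,k$ lie in
$D$. From $\dot{c}_{k}=i\bar{e}_{k}q$ and $\|\psi_{m}+c\|=1$ we get
\begin{equation}
\dot{c}_{k}=e^{i\omega_{k}t}\dot{c}_{m},\qquad2\re c_{m}=-\|c\|^{2}.
\label{exact}
\end{equation}
Near $\psi_{m}$, the sphere is a graph over the real Hilbert space
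$E=\{\xi\in\mathcal{W}:\re\xi_{m}=0\}$. It is thus enough to show that the
smooth map $\Phi(\alpha)=c(T)-(\re c_{m}(T))\psi_{m}$ sends neighbourhoods of
$0$ onto neighbourhoods of $0$ in $E$. Since
$q=-(1+\alpha K)^{-1}(\alpha e_{m})$, we have in $L^{2}(I)$, uniformly in $t$,
\begin{equation}
c(t)=L_{t}\alpha+O(\|\alpha\|_{H^{1}}^{2}),\qquad
(L_{t}\alpha)_{k}=-\frac{i}{\pi}\int_{0}^{t}\alpha(s)e^{i\omega_{k}s}\,ds.
\label{first}
\end{equation}
In particular $d\Phi(0)=L_{T}$.

\emph{First order.} Let $R$ be the set of $j>m$ such that
$\omega_{j}=-\omega_{j^{\ast}}$ for some $j^{\ast}\in D$. It is finite, as
$0<\omega_{j}<m^{2}/4$ on it. Define $\Pi:E\rightarrow\mathbb{C}^{R}$ by
$(\Pi\xi)_{j}=\xi_{j}+\overline{\xi_{j^{\ast}}}$. Then $\Pi L_{T}=0$ on real
functions. Conversely, let $\xi\in\ker\Pi$. The conditions
$p_{\omega_{k}}=i\xi_{k}$ and $p_{-\omega}=\overline{p_{\omega}}$ are then
consistent. With all other coefficients zero, they define a real function
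$p=\sum_{\omega\in2\mathbb{Z}}p_{\omega}e^{-i\omega t}\in H_{loc}^{1}$, and
$L_{T}(\chi p)=\xi$ by (\ref{window}). So the range of $L_{T}$ is $\ker\Pi$.

\emph{Controls in the kernel.} Let $N=m^{2}$ and $\theta=\pi/N$. Choose
$k_{0}>m$ with $\sum_{k>k_{0}}2\pi/\omega_{k}<\theta/2$. Following a classical
construction (cf.\ \cite[\S 1.3]{Ho}), let $\mu$ be the law of a sum of
independent variables uniform on $[0,2\pi/\omega_{k}]$, $k>k_{0}$. It is
supported in $[0,\theta/2]$, and its Fourier transform vanishes at these
$\omega_{k}$. Take a nonzero $\beta\geq0$ in $C_{c}^{\infty}(0,\theta/2)$ and
set
\[
u=\prod_{k\leq k_{0}}(\partial_{t}^{2}+\omega_{k}^{2})(\mu\ast\beta),\qquad
u_{r}=\sum_{n=0}^{N-1}\sqrt{r_{n}}\,u(\cdot-n\theta),\quad r\in(0,\infty)^{N}.
\]
The function $u\in C_{c}^{\infty}(0,\theta)$ is real, and it is nonzero by
uniqueness for linear differential equations. It satisfies
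$\int ue^{i\omega_{k}t}dt=0$ for all $k$. Hence $L_{T}u_{r}=0$ and
$\|L_{t}u_{r}\|^{2}=\sum_{n}r_{n}\nu(t-n\theta)$, where
$\nu(t)=\|L_{t}u\|^{2}$ is continuous, supported in $[0,\theta]$, and not
identically zero.

\emph{Second order.} For $v\in H_{0}^{1}(0,T;\mathbb{R})$ put
$\Psi(\varepsilon,v,r)=\varepsilon^{-2}\Phi(\varepsilon u_{r}+\varepsilon^{2}v)$.
By Taylor's formula $\Psi$ extends smoothly to $\varepsilon=0$, where it equals
$L_{T}v+Q(r)$ with $Q(r)=\frac{1}{2}d^{2}\Phi(0)(u_{r},u_{r})$. By
(\ref{exact}),
\[
(\Pi\Phi(\alpha))_{j}=\int_{0}^{T}e^{i\omega_{j}t}\,2\re\dot{c}_{m}\,dt
=i\omega_{j}\int_{0}^{T}e^{i\omega_{j}t}\|c\|^{2}dt
-e^{i\omega_{j}T}\|c(T)\|^{2}.
\]
Taking $\alpha=\varepsilon u_{r}$ and using (\ref{first}), we find
\[
(\Pi Q(r))_{j}=b_{j}\sum_{n=0}^{N-1}r_{n}e^{2\pi in(\omega_{j}/2)/N},\qquad
b_{j}=i\omega_{j}\int_{0}^{\theta}e^{i\omega_{j}t}\nu(t)\,dt .
\]
Here $b_{j}\neq0$, because $\nu\geq0$ and $0<\omega_{j}\theta<\pi/4$. The sums
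are discrete Fourier coefficients of $r$ at the distinct integers
$\omega_{j}/2\in(0,N/2)$. So $\Pi Q$ is the restriction of a linear map of
$\mathbb{R}^{N}$ onto $\mathbb{C}^{R}$, and it vanishes at
$\mathbf{1}=(1,\dots,1)$.

Since $L_{T}$ has range $\ker\Pi$, there is $v_{0}$ with
$\Psi(0,v_{0},\mathbf{1})=0$, and the differential of $\Psi$ in $(v,r)$ at this
point maps onto $E$. Apply the implicit function theorem on the orthogonal
complement of its kernel. For all $(\varepsilon,\xi)$ near $(0,0)$ it gives
$(v,r)$ near $(v_{0},\mathbf{1})$ with $\Psi(\varepsilon,v,r)=\xi$. Thus, for
each small $\varepsilon>0$, the values of $\Phi$ on controls of norm
$O(\varepsilon)$ cover a neighbourhood of $0$.
\end{proof}

\end{document}
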